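\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{mathptmx}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{rem}[thm]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\sig}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\be}{\mathbf{e}}
\newcommand{\To}{\Rightarrow}
\newcommand{\sn}{\sqrt{n}}
\newcommand{\IA}{\text{\it IA}}
\newcommand{\WT}{\text{\it WT}}
\newcommand{\hWT}{\widehat{\WT}}
\newcommand{\calA}{\mathcal{A}}

\begin{document}

\title[Uniqueness and multiplicity of equilibria]
{Uniqueness and multiplicity of equilibria for strategic customers in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}


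\begin{abstract}
Join-or-leave decisions are studied in a multiclass queue with renewal arrivals and exponential
servers in the Halfin-Whitt regime. Atar and Saha showed that the threshold rule suggested by
Reiman's snapshot principle is, for every $\eps>0$, an $\eps$-Nash equilibrium with probability
approaching 1. We ask whether other behavior has this property. When customers see only the length
of their own queue, it does not: under fixed priority and under serve-the-longest-queue, every such
equilibrium asymptotically produces the same thresholds, up to any time before the horizon of the
game. No symmetry or monotonicity of the strategies is assumed. Under serve-the-longest-queue,
uniqueness fails once customers also know the running maximum of their queue. There is then a
continuum of equilibria, with $\eps=0$, having distinct diffusion limits. For customers who see
the entire past, we determine exactly which class can be made to leave, and at which threshold,
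when the equilibrium property must survive a given number of deviations.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}\label{sec1}

In Naor's model of an observable queue \cite{naor}, the delay of a customer does not depend on
those who arrive after him, and this determines equilibrium behavior. When it does depend on them,
the number of equilibria becomes a central issue (see \cite{hashav}). Atar and Saha \cite{AS}
introduced a game for a queue with $N$ classes and $n$ servers in the Halfin-Whitt regime
\cite{HW}, in which a customer sees the length of his own queue, joins or leaves, and is charged for
his realized delay. They treated two policies, {\it fixed priority} (FP) and {\it serve the longest
queue} (SLQ). For both, they proved that the rule which predicts the delay by Reiman's snapshot
principle \cite{rei} is an $\eps$-Nash equilibrium with high probability (w.h.p.). Under this rule,
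a class-$i$ customer leaves when his queue exceeds $\theta_i\sn$, for a constant $\theta_i$. In this
paper we ask whether it is the only equilibrium.

Under SLQ there is good reason to doubt it. A queue attracts service by being long, so a waiting
customer is harmed when later customers of his class leave. If all of them leave, his delay is about
$N$ times the snapshot prediction. A customer may therefore be right to turn down a short queue,
because {\it had he joined}, those behind him would have left. The equilibrium condition places no
direct restriction on such counterfactual behavior. Moreover, strategies in \cite{AS} may differ from
one customer to the next and need not be monotone in the queue length, so there is no evident bound
on the effect of one decision (see also \cite[Remark 2.3]{AS}).

The answer depends on what the customers know about the past. Let $\theta_*=\min_i\theta_i$. Our main
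result, Theorem \ref{th1}, is that in the game of \cite{AS} every equilibrium produces the snapshot
thresholds, with an error of $o(\sn)$, up to any time before the horizon of the game. Under FP this
remains true if the customers see the entire past. Under SLQ it does not. For such customers,
Theorem \ref{th2} shows that, among admission rules that do not reject in large bursts, just two
constraints characterize equilibrium behavior: the scaled total queue length does not exceed
$N\theta_*$, and class $i$ leaves only when it is at least $\theta_i$. The equilibria constructed there rest on
threats. Theorem \ref{th3} shows what remains if the equilibrium property must survive up to $k-1$
deviations. The diffusion in which class $i$ leaves when the scaled total queue length reaches $z$ is
then an equilibrium limit if and only if
\[
N\theta_i\Big(1-\Big(1-\frac1N\Big)^k\Big)\le z\le N\theta_*.
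\]
For $k=1$, the running maximum of a customer's own queue is all the memory that is needed.

The proof of the main result under SLQ does not compare the dynamics with and without a deviation.
We show instead that an effective threat leaves a trace in the strategy profile. The trace is a
deterministic set of pairs (serial number, queue length) at which customers are instructed to leave.
It has order $\sqrt n$ elements, and we call it a {\it wall}. We then show that, when nobody deviates,
a wall is met with probability bounded away from zero, unless someone has already left at a comparable
or lower queue length. Hence no threat can drive the queues below the lowest level at which customers
actually leave, and an iteration pushes this level up to $\theta_*$. A wall may have holes, so meeting
it is a question about exact queue lengths, which diffusion limits alone do not settle.

The closest work is \cite{AS}, which establishes the equilibrium and does not address uniqueness.
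The state space collapse and diffusion limit arguments of Section \ref{sec3} are adapted from it.
The companion note \cite{AS2} concerns the sensitivity of the SLQ limit when several thresholds
coincide. For games with expected payoffs, Altman and Shimkin \cite{AltShi} prove uniqueness of
the symmetric equilibrium under processor sharing, and Hassin and Haviv \cite{HH97} find multiple
threshold equilibria when customers benefit from imitating one another. The role of states that are
not visited in equilibrium is discussed in \cite{HH02}, and our notion of depth is a graded analogue
of the subgame perfection used there. More recently, Sun, Liu and Yan \cite{SLY} characterized
equilibrium outcomes in a deterministic fluid model with several queues, where joining also helps to
retain the server.

Two ideas come from repeated games. Our threats are trigger strategies, as in Friedman \cite{fri}.
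The principle that noise can conceal one deviation among many players, and so disable threats, is
that of the anti-folk theorems of Green \cite{gre}, Sabourian \cite{sab}, and Levine and
Pesendorfer \cite{LP}. Theorem \ref{th1} is in their spirit, but does not use their results.

\medskip

The notation is as follows. The standard basis of $\R^N$ is $\{\be_i\}$, and $1\cdot x=\sum_ix_i$.
For a function $f$ on $\R_+$, $f[s,t]=f(t)-f(s)$ and $\|f\|_t=\sup_{s\le t}\|f(s)\|$. Convergence in
distribution is written $\To$, and w.h.p.\ means with probability tending to 1 as $n\to\infty$. The
symbol $e^n$ stands for nonnegative random variables (r.v.s) that tend to zero in probability. They may
change from line to line, but do not depend on time, on the customer, or on the scenario (defined
below). Statements involving $e^n$ are understood to hold w.h.p.

Section \ref{sec2} contains the model and the three theorems. Section \ref{sec3} gives estimates
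valid for all strategies and settles the FP case. Theorems \ref{th2} and \ref{th3} are proved in
Section \ref{sec4}. Walls are studied in Section \ref{sec5}, and the proof of the main result is
completed in Section \ref{sec6}.

\section{\textbf{Model and Main Results}}\label{sec2}

We first recall the queueing model of \cite{AS}, and then define the game under two information
structures.

There are $N\ge2$ classes and $n$ identical servers. Class-$i$ arrivals are counted by
$E^n_i(t)=A_i(\la^n_it)$. Here $A_i$ is a renewal process whose interarrival times $\IA_i(j)$, $j\ge1$,
are strictly positive, with mean 1 and finite variance $C^2_{\IA_i}$. Service times are exponential
with rate $\mu_i$. We assume
\[
\la^n_i=n\la_i+\sn\hat\la_i+o(\sn),\qquad \rho_i:=\la_i/\mu_i>0,\qquad \sum_i\rho_i=1,
\]
and write $\La=\sum_i\la_i$ and $\la_*=\min_i\la_i$. From now on the index $n$ is omitted from the
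processes.

Let $Q_i$ and $\Psi_i$ be the numbers of class-$i$ customers in the queue and in service, and let
$X=Q+\Psi$. Let $R_i$ count those who leave upon arrival, and $D_i$ the departures, that is, the service
completions. With unit rate Poisson processes $S_i$,
\begin{equation}\label{bal}
X_i=X_i(0)+E_i-R_i-D_i,\qquad D_i(t)=S_i\Big(\mu_i\int_0^t\Psi_i(u)du\Big).
\end{equation}
Service is nonpreemptive, and in order of arrival within each class. It is also non-idling, so the
total queue length is
\[
Z:=1\cdot Q=(1\cdot X-n)^+.
\]
Under FP, a freed server takes a customer from the nonempty queue of least index. Under SLQ, it takes
one from a longest queue, with ties broken by any deterministic rule that depends only on the past.
Simultaneous arrivals are processed in order of class.

Set $(\hat Q,\hat Z,\hat R)=n^{-1/2}(Q,Z,R)$ and $(\hat X,\hat\Psi)=n^{-1/2}(X-n\rho,\Psi-n\rho)$, as well as
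\[
\hat E_i(t)=n^{-1/2}(E_i(t)-\la^n_it),\qquad \hat S_i(t)=n^{-1/2}(S_i(nt)-nt).
\]
The $2N$ processes $A_i,S_i$ and the initial condition are mutually independent, and
$(\hat Q(0),\hat\Psi(0))\To(0,X_0)$, where $1\cdot X_0\le0$.

The $j$th class-$i$ customer to arrive is denoted by $(i,j)$. If he leaves, he pays $r_i$. If he joins and
waits $\WT$ units of time in the queue, he pays $h_i(\hWT)$, where $\hWT=\sn\,\WT$. The function $h_i$ is
continuous and strictly increasing, with $h_i(0)=0$, and $r_i=h_i(w_i)$ for some $w_i\in(0,\infty)$. Put
\[
\theta_i=\la_iw_i,\qquad \theta_*=\min_i\theta_i,\qquad \kappa=1-\frac1N.
\]

A {\it local} strategy for $(i,j)$ is an arbitrary map $\sig_{ij}:\Z_+\to\{0,1\}$, evaluated at the length
of queue $i$ just before he arrives. The value 1 means joining. These are the strategies of \cite{AS},
and the snapshot rule is $\sig^n_{ij}(q)=1_{\{q\le\theta_i\sn\}}$. A {\it general} strategy is a measurable
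function of the arrival time and of the past of the system, including earlier decisions.

Fix a profile $\sig^n=\{\sig^n_{ij}\}$. For a finite set $F$ of customers, {\it scenario $F$} is the
dynamics obtained when the members of $F$ do the opposite of what their strategies prescribe, and all
others comply. Scenario $\emptyset$ is the {\it reference scenario}, and is the one meant when none is
specified. Almost surely, in every scenario, no departure coincides with an arrival or with another
departure. A customer $c$ {\it follows} $F$ if he arrives after all its members. His {\it regret} in scenario
$F$ is then his cost in scenario $F$ minus his cost in scenario $F\cup\{c\}$.

Fix a horizon $\bar T\in(0,\infty)$ and an integer $k\ge1$. The sequence $\{\sig^n\}$ is an {\it equilibrium
of depth $k$} if, for every $\eps>0$, the following holds w.h.p.: for all $F$ with $|F|<k$, all
customers who follow $F$ and arrive by time $\bar T$ have regret at most $\eps$ in scenario $F$. It is
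{\it exact} if this is true with $\eps=0$. An {\it equilibrium} is an equilibrium of depth 1. For local
strategies, this is precisely a sequence that is an $\eps$-Nash equilibrium w.h.p.\ for every $\eps>0$,
and \cite[Theorem 2.1]{AS} states that the snapshot rule is one.

By the properties of $h_i$, the condition on the regrets is equivalent to requiring, for the same $F$ and
the same customers $c=(i,j)$, that
\begin{equation}\label{eq}
\hWT\le w_i+e^n\ \text{ if $c$ joins in scenario $F$},\qquad
\hWT\ge w_i-e^n\ \text{ if he leaves}.
\end{equation}
Here $\hWT$ is his scaled delay in whichever of the scenarios $F$ and $F\cup\{c\}$ he joins.

To describe the limits, let $\pi=\be_N$ under FP and $\pi=N^{-1}(1,\ldots,1)$ under SLQ, and let
$\Phi_l(x)=-\mu_l(x_l-\pi_l(1\cdot x)^+)$. Let $W$ be a Brownian motion, independent of $X_0$, with drift
$\hat\la$ and covariance ${\rm diag}(\la_l(1+C^2_{\IA_l}))$. For a class $i$ and $z>0$, let $(X^{i,z},L)$ be the
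unique continuous solution of
\begin{equation}\label{sde}
\begin{split}
&X^{i,z}(t)=X_0+W(t)+\int_0^t\Phi(X^{i,z}(u))du-L(t)\be_i,\\
&1\cdot X^{i,z}\le z,\qquad \int1_{\{1\cdot X^{i,z}<z\}}dL=0,
\end{split}
\end{equation}
with $L$ nondecreasing and $L(0)=0$. We say that $\{\sig^n\}$ {\it implements} $(i,z)$ if
$(\hat X,\hat R)\To(X^{i,z},L\be_i)$ on $[0,T]$ for every $T<\bar T$.

\begin{thm}\label{th1}
Consider FP with general strategies, or SLQ with local strategies, and let $\{\sig^n\}$ be any
equilibrium. Then for every $T<\bar T$ and $\del>0$, w.h.p., for all $i$, every class-$i$ customer who
arrives by time $T$ finds $\hat Q_i\le\theta_i+\del$, and joins if he finds $\hat Q_i\le\theta_i-\del$.

Under FP, $\{\sig^n\}$ implements $(N,\theta_N)$. Under SLQ, if $\theta_i=\theta_*$ for a single class $i$, it
implements $(i,N\theta_*)$.
\end{thm}

These are the limits found for the snapshot rule in \cite[Propositions 3.3 and 4.3]{AS}. The next two
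results show that, under SLQ, the restriction to local strategies is essential.

\begin{thm}\label{th2}
Consider SLQ with general strategies.

i. Every equilibrium satisfies, for every $\del>0$, w.h.p.,
\begin{equation}\label{region}
\text{on $[0,\bar T]$: }\ \hat Z\le N\theta_*+\del,\ \text{ and each class $i$ leaves only when }
\hat Z\ge\theta_i-\del.
\end{equation}

ii. Let $\{\tilde\sig^n\}$ be any sequence of profiles that satisfies \eqref{region} w.h.p.\ for every
$\del>0$, and for which, for every $C>0$,
\begin{equation}\label{burst}
\sup_{t\le\bar T}1\cdot\hat R[t,t+Cn^{-1/2}]\to0\quad\text{in probability}.
\end{equation}
Then there is an equilibrium with the same reference scenario as $\{\tilde\sig^n\}$. If \eqref{region} holds
w.h.p.\ for some $\del<0$, this equilibrium can be taken to be exact.
\end{thm}

\begin{thm}\label{th3}
Consider SLQ with general strategies, and let $k\ge1$. A pair $(i,z)$ is implemented by an equilibrium of
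depth $k$ if and only if
\begin{equation}\label{range}
N\theta_i(1-\kappa^k)\le z\le N\theta_*.
\end{equation}
If both inequalities are strict, the equilibrium can be taken to be exact. For $k=1$, the range is
$\theta_i\le z\le N\theta_*$, and the strategies can be taken to depend only on the current length and the
running maximum of the customer's own queue.
\end{thm}

\begin{rem}
{\it The effect of memory.}
\rm
With memory, the bound on the total queue length can be $N$ times smaller than under the snapshot rule.
Also, all losses can be borne by a class with $\theta_*<\theta_i\le N\theta_*$, which under the snapshot rule
does not leave at all. As $k\to\infty$, the range \eqref{range} shrinks geometrically to the snapshot outcome.
\end{rem}

\begin{rem}
{\it Scope.}
\rm
If several classes attain $\theta_*$ under SLQ, Theorem \ref{th1} identifies the thresholds but not a
diffusion limit. Such a limit need not exist even for threshold rules \cite{AS2}. We do not address
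uniqueness under SLQ for customers who see all current queue lengths but not the past.
\end{rem}

\section{\textbf{Estimates for General Strategies}}\label{sec3}

The estimates of this section are pathwise, on events determined by the primitives, and so they apply to
all scenarios at once. We use repeatedly the functional central limit theorem (FCLT), by which
$(\hat E,\hat S)$ converges to a Brownian motion \cite{Bill}. In particular, its oscillation over time
intervals of length $O(n^{-1/2})$ within a bounded range is at most $e^n$. At an arrival time $t$, the
states at $t$ and at $t-$ differ by at most $N$ customers, whatever the decisions. Such differences are
absorbed in $e^n$ without comment.

A scenario is {\it regular up to time $t$} if $\|\Psi-n\rho\|_t\le n^{3/4}$. Define
\[
\Delta(s,t)=\sum_i\big(|E_i[s,t]-n\la_i(t-s)|+|D_i[s,t]-n\la_i(t-s)|\big),\qquad
\Theta_i=\sum_{l\ne i}E_l-1\cdot D,
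\]
so that
\begin{equation}\label{drift}
\Theta_i[s,t]\le\Delta(s,t)-n\la_i(t-s).
\end{equation}

Under SLQ, let $V_i=\sum_l(Q_l-Q_i-1)^+$. This process can increase only at arrivals of classes other than
$i$, and by at most one at each. Indeed, queue $i$ is served only when it is longest, and then $V_i$
remains zero. When $V_i>0$, every departure leads to service of a queue of length at least $Q_i+2$, and so
decreases $V_i$ by one. Comparison with the reflection of $\Theta_i$ at zero gives
\begin{equation}\label{lind}
V_i(t)\le\max\Big\{V_i(s)+\Theta_i[s,t],\ \sup_{s\le u\le t}\Theta_i[u,t]\Big\},\qquad s\le t.
\end{equation}
Under FP, let $V_N=\sum_{l<N}Q_l$. It satisfies \eqref{lind} with $i=N$, for the same reasons.

\begin{lem}\label{ssc}
In every scenario that is regular up to a time $t\le\bar T+1$,
\[
\Delta(s,t)\le e^n\big(\sn+n(t-s)\big)\quad\text{for } s\le t,\qquad\text{and}\qquad
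\|\hat Q(t)-\hat Z(t)\pi\|\le e^n.
\]
\end{lem}

\begin{proof}
For $t-s\le n^{-1/2}$, the first bound follows from \eqref{bal}, the FCLT, the bound $\Psi_i\le n$ and regularity.
For longer intervals it follows by subdivision. With \eqref{drift}, it gives $\Theta_i[u,t]\le e^n\sn$ for all
$u\le t$. Since $\hat Q(0)\To0$, \eqref{lind} with $s=0$ yields $V_i(t)\le e^n\sn$, for all $i$ under SLQ and for
$i=N$ under FP. This implies the second bound.
\end{proof}

The next lemma replaces the snapshot principle. Throughout, $C_0=1+\max_iw_i$.

\begin{lem}\label{wait}
Let a class-$i$ customer join at a time $t\le\bar T$, in a scenario that is regular up to $t+C_0n^{-1/2}$. Put
$U=\min(\hWT,C_0)$, $u=t+Un^{-1/2}$ and $x=\hat Z(t)/N$.

i. Under either policy, $\la_iU\le\hat Z(t)+e^n$. Under FP, $U\le e^n$ if $i<N$.

ii. Under SLQ, $\la_iU\le x+\kappa\hat R_i[t,u]+e^n$. If, during $(t,u]$, class $i$ leaves only when
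$\hat Z\ge N\ell$, then
\begin{equation}\label{key}
\la_iU\le x+(N-1)(x-\ell)^++e^n.
\end{equation}

iii. Under SLQ, suppose that during $(t,u]$ no other class leaves, and class-$i$ customers join only on finding
$\hat Q_i<\beta$, where $\beta\ge0$. Then either $U=C_0$, or $\la_iU\ge Nx-(N-1)\beta-e^n$.
\end{lem}

\begin{proof}
All servers are busy while the customer waits. By \eqref{bal} and Lemma \ref{ssc},
\begin{equation}\label{tot}
|\hat Z(s)-\hat Z(t)+1\cdot\hat R[t,s]|\le e^n,\qquad s\in[t,u].
\end{equation}
Those who join behind him are still in the queue at time $u$. Thus $Q_i(u)\ge E_i[t,u]-R_i[t,u]$, with
equality if $U<C_0$. Hence
\begin{equation}\label{behind}
\la_iU\le\hat Q_i(u)+\hat R_i[t,u]+e^n,
\end{equation}
and if $U<C_0$ then also $\la_iU\ge\hat Q_i(u)+\hat R_i[t,u]-e^n$.

i. The first claim follows from \eqref{tot}, \eqref{behind} and $\hat Q_i\le\hat Z$. Under FP with $i<N$, $V_N$ is
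positive on $[t,u)$, so that $0\le V_N(t)+\Theta_N[t,u]\le(e^n-\la_NU)\sn$.

ii. By Lemma \ref{ssc} and \eqref{tot}, $\hat Q_i(u)\le x-N^{-1}\hat R_i[t,u]+e^n$. Insert this in \eqref{behind}.
For \eqref{key}, apply \eqref{tot} at the last time in $(t,u]$ at which class $i$ leaves, if there is one. This gives
$\hat R_i[t,u]\le N(x-\ell)^++e^n$.

iii. Let $U<C_0$. By \eqref{tot} and Lemma \ref{ssc}, $\hat R_i[t,u]\ge Nx-N\hat Q_i(u)-e^n$. At time $u$, queue $i$
consists of customers who joined after $t$, so $Q_i(u)\le\beta\sn+1$. Now use the reverse form of \eqref{behind}.
\end{proof}

We shall use \eqref{key} through the following observation. The function $x\mapsto x+(N-1)(x-\ell)^+$ has slope
at least one. Therefore, for $\ell\le\theta_i$ and $\del\ge0$,
\begin{equation}\label{inv}
x+(N-1)(x-\ell)^+\ge\theta_i-\del\quad\text{implies}\quad x\ge N^{-1}\theta_i+\kappa\ell-\del.
\end{equation}

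Next we show that regularity holds where it is needed. In diffusion scale, \eqref{bal} reads
\begin{equation}\label{f}
\hat X=f-\hat R,\qquad f_i(t)=\hat X_i(0)+\hat W_i(t)-\mu_i\int_0^t\hat\Psi_i(u)du,
\end{equation}
where $\hat W_i(t)=\hat E_i(t)+n^{-1/2}(\la^n_i-n\la_i)t-\hat S_i(\mu_in^{-1}\int_0^t\Psi_i(u)du)$.

\begin{lem}\label{reg}
Fix $k\ge1$ and assume one of the following.

(a) $\{\sig^n\}$ is an equilibrium of depth $k$.

(b) W.h.p., in every scenario $F$ with $|F|<k$, customers not in $F$ leave during $[0,\bar T]$ only when $Z>0$.

\noindent
Then the suprema of $\|\hat\Psi\|_{\bar T}$ over the scenarios with $|F|<k$ form a tight sequence. Moreover, w.h.p.,
if $|F|<k$ and $c$ follows $F$ and arrives at $t\le\bar T$, then both $F$ and $F\cup\{c\}$ are regular up to
$t+C_0n^{-1/2}$.
\end{lem}

\begin{proof}
We have $|\Psi_i[s,t]|\le1\cdot E[s,t]+1\cdot D[s,t]$. So w.h.p., in every scenario, $\Psi$ changes by $O(\sn)$ over
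any interval of length $2C_0n^{-1/2}$ in $[0,\bar T+1]$. Let $\tau_F$ be the minimum of $\bar T$ and the first time at
which $\|\Psi-n\rho\|>\frac12n^{3/4}$ in scenario $F$. Then w.h.p., any scenario that agrees with $F$ before a
time $t\le\tau_F$ is regular up to $t+C_0n^{-1/2}$.

Assume (a), and let $c\notin F$ leave in scenario $F$ at a time $t\le\tau_F$. Let $F'$ consist of the members of
$F$ that precede $c$. Then $c$ leaves in scenario $F'$, and Lemma \ref{wait}(i) applies in scenario $F'\cup\{c\}$.
By \eqref{eq}, $\hat Z(t)\ge\theta_*-e^n$. Thus in both cases (a) and (b), customers not in $F$ leave during
$[0,\tau_F]$ only when $1\cdot\hat X>0$.

For $t\le\tau_F$, use \eqref{f} at the last such time in $[0,t]$, if any, to get
$1\cdot\hat R(t)\le\|1\cdot f\|_t+kn^{-1/2}$. Since $0\le\hat Q_i\le(1\cdot\hat X)^+$, it follows that
$\|\hat\Psi\|_t\le C(1+\|f\|_t)$ for a constant $C$. Gronwall's lemma now bounds $\|\hat\Psi\|_{\tau_F}$ by a
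constant multiple of
\[
1+\|\hat X(0)\|+\|\hat E\|_{\bar T}+\|\hat S\|_{\bar T\max_i\mu_i}.
\]
These r.v.s are tight and do not depend on $F$. Since $\tau_F<\bar T$ requires
$\|\hat\Psi(\tau_F)\|\ge\frac12n^{1/4}$, w.h.p.\ $\tau_F=\bar T$ for all $F$ with $|F|<k$. Both assertions follow.
\end{proof}

\begin{lem}\label{limit}
Let $T\le\bar T$ and $z>0$, and let $\|\hat\Psi\|_T$ be tight. Suppose that w.h.p., on $[0,T]$, $\hat Z\le z+e^n$, only
class $i$ leaves, and it does so only when $\hat Z\ge z-e^n$. Then $(\hat X,\hat R)\To(X^{i,z},L\be_i)$ on $[0,T]$.
\end{lem}

\begin{proof}
Let $g_f(t)=\sup_{s\le t}(1\cdot f(s)-z)^+$. By \eqref{f}, the bound on $\hat Z$ gives $\hat R_i\ge g_f-e^n$.
Considering the last time a customer leaves gives $\hat R_i\le g_f+e^n$. By Lemma \ref{ssc}, $f$ is within $e^n$ of
$\hat X(0)+\hat W+\int_0^\cdot\Phi(\hat X)du$. The maps $\Phi$ and $f\mapsto g_f$ are Lipschitz, the latter in the
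uniform norm. By Gronwall's lemma, the solution of \eqref{sde} is a Lipschitz function of the input $X_0+W$, and
$(\hat X,\hat R_i)$ is within $e^n$ of its value at $\hat X(0)+\hat W$. Finally, $\hat X(0)+\hat W\To X_0+W$ by
the FCLT, because $\Psi/n\to\rho$ uniformly on $[0,T]$ in probability.
\end{proof}

\begin{prop}\label{nec}
Under either policy, every equilibrium in general strategies satisfies the following on $[0,\bar T]$, for all $i$:
$\hat Q_i\le\theta_i+e^n$, and class $i$ leaves only when $\hat Z\ge\theta_i-e^n$.
\end{prop}

\begin{proof}
By \eqref{eq}, a customer in queue $i$ at time $t$ was either there at time zero, or arrived within the last
$(w_i+e^n)n^{-1/2}$ units of time. By the FCLT there are at most $(\theta_i+e^n)\sn$ such customers. For the second
assertion, let $c$ leave. By Lemma \ref{reg}, Lemma \ref{wait}(i) applies in scenario $\{c\}$. Combine it with
\eqref{eq}.
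\end{proof}

\begin{proof}[Proof of Theorem \ref{th1} under FP]
By Lemmas \ref{wait}(i) and \ref{reg} and by \eqref{eq}, w.h.p.\ no customer of a class $i<N$ leaves during
$[0,\bar T]$. By Lemma \ref{ssc}, $|\hat Q_N-\hat Z|\le e^n$. The result follows from Proposition \ref{nec} and
Lemma \ref{limit}.
\end{proof}

In the rest of the paper the policy is SLQ.

\section{\textbf{Customers Who Observe the Past}}\label{sec4}

\begin{proof}[Proof of Theorem \ref{th2}]
Part (i) follows from Proposition \ref{nec}, because $|\hat Q_i-\hat Z/N|\le e^n$ for all $i$ by Lemmas \ref{ssc}
and \ref{reg}.

For (ii), let $\sig^n$ agree with $\tilde\sig^n$ until, for the first time, a customer who was to leave joins. From
then on, all customers of his class leave and all others join. The reference scenario is unchanged, and
condition (b) of Lemma \ref{reg} holds with $k=1$. For a class-$i$ customer who joins, Lemma \ref{wait}(ii),
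\eqref{region} and \eqref{burst} give
\[
\la_iU\le\theta_*+\del/N+e^n.
\]
For a class-$i$ customer $c$ who leaves, apply Lemma \ref{wait}(iii) in scenario $\{c\}$ with $\beta=0$. It gives
\[
U=C_0\qquad\text{or}\qquad\la_iU\ge\theta_i-\del-e^n.
\]
Since $C_0>w_i$ and $\del>0$ is arbitrary, \eqref{eq} follows. If $\del$ can be taken negative, then w.h.p.\ $\hWT<w_i$
for all who join and $\hWT>w_i$ for all who leave, so the equilibrium is exact.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
{\it Step 1: necessity.}
Consider an equilibrium of depth $k$, and let $\ell_m=(1-\kappa^m)\theta_i$. We claim the following for
$m=0,\ldots,k$ and every $T<\bar T$: in every scenario $F$ with $|F|\le k-m$, a class-$i$ customer who follows $F$ and
arrives by time $T$ leaves only when $\hat Z\ge N\ell_m-e^n$.

This is trivial for $m=0$. Assume it for $m-1$, and let such a customer $c$ leave in scenario $F$, with
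$|F|\le k-m$. In scenario $F\cup\{c\}$, the claim for $m-1$, with a larger $T$, applies to the customers who arrive
within $C_0n^{-1/2}$ units of time after $c$. By \eqref{eq} and \eqref{key},
\[
x+(N-1)(x-\ell_{m-1})^+\ge\theta_i-e^n.
\]
By \eqref{inv}, $x\ge N^{-1}\theta_i+\kappa\ell_{m-1}-e^n=\ell_m-e^n$. This proves the claim.

Now let the equilibrium implement $(i,z)$, and fix $T\in(0,\bar T)$. Then $\PP(L(T)>0)>0$, since otherwise a
nondegenerate diffusion without reflection would be confined to a half space. Hence $z\le N\theta_*$ by
Theorem \ref{th2}(i). By the claim for $m=k$, for every $\del>0$, w.h.p.,
$\int_0^T(N\ell_k-\del-\hat Z)^+d\hat R_i=0$. In the limit, $(N\ell_k-\del-z)^+L(T)=0$ a.s. Thus $z\ge N\ell_k$.

{\it Step 2: sufficiency.}
Assume \eqref{range} and set
\[
\beta_m=\frac zN\cdot\frac{1-\kappa^{k-m}}{1-\kappa^k},\qquad m=0,\ldots,k.
\]
Then $z/N=\beta_0>\cdots>\beta_k=0$, and
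\begin{equation}\label{beta}
N\beta_m-(N-1)\beta_{m+1}=\frac z{N(1-\kappa^k)}\ge\theta_i,\qquad m<k.
\end{equation}
Let classes other than $i$ always join. In {\it phase} $m$, let a class-$i$ customer join if and only if he finds
$\hat Q_i<\beta_m$. The phase starts at 0. It increases by one, up to $k$, whenever a class-$i$ customer joins
against this rule.

In a scenario with $|F|<k$ the phase stays below $k$, so condition (b) of Lemma \ref{reg} holds. In such a
scenario, w.h.p., $Q_i\le\beta_0\sn+k$, and hence $\hat Z\le z+e^n$ on $[0,\bar T]$. Lemmas \ref{ssc} and \ref{limit}
show that $(i,z)$ is implemented.

Let $c$ follow $F$, $|F|<k$, and arrive by time $\bar T$, in phase $m$. Suppose first that he joins, and let $l$ be
his class. If $l\ne i$, nobody of his class leaves after him. If $l=i$, then $x\le\beta_m+e^n$, and during $(t,u]$
class $i$ leaves only when $\hat Z\ge N\beta_m-e^n$. In both cases Lemma \ref{wait}(ii) gives
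\[
\la_lU\le x+e^n\le z/N+e^n\le\theta_l+e^n.
\]
Suppose next that he leaves. Then he is of class $i$ and $x\ge\beta_m-e^n$. In scenario $F\cup\{c\}$ the phase
becomes $m+1$. By Lemma \ref{wait}(iii) and \eqref{beta}, either $U=C_0$ or
\[
\la_iU\ge\frac z{N(1-\kappa^k)}-e^n\ge\theta_i-e^n.
\]
This proves \eqref{eq}. If the inequalities in \eqref{range} are strict, then w.h.p.\ all these regrets are negative.

Finally, let $k=1$. On the event $Q_i(0)\le\lceil\beta_0\sn\rceil$, which occurs w.h.p., the phase is 1 precisely
when the running maximum of $Q_i$ exceeds $\lceil\beta_0\sn\rceil$. The phase may therefore be defined in this way.
\end{proof}

\section{\textbf{Walls}}\label{sec5}

We now turn to local strategies. The first task is to sharpen Lemma \ref{ssc}, so that errors are bounded by
constants at most arrival times.

A {\it window} is an interval $I=[s,s+Cn^{-1/2}]\subset[0,\bar T+1]$. Given $H>0$, let
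\[
v(t)=\sup\sum_m\big(\Delta(s_m,t_m)-H\big)^+,\qquad t\in I,
\]
where the supremum is over finite families of disjoint intervals $(s_m,t_m]\subset(s,t]$. This is a version of
the truncated variation of \cite{loc}. The function $v$ is nondecreasing and depends only on the increments of $E$
and $D$ in $I$. It satisfies
\begin{equation}\label{v}
\Delta(u,t)\le H+v[u,t],\qquad u\le t\text{ in }I.
\end{equation}
Write $v(I)$ for its value at the right end of $I$.

\begin{lem}\label{var}
Given $C,\del>0$, there is an integer $H\ge2\La+1$ such that, w.h.p., $v(I)\le\del\sn$ for every window $I$ of
length $Cn^{-1/2}$ and every scenario that is regular up to the end of $I$.
\end{lem}

\begin{proof}
Let $A$ be one of the $2N$ unit rate renewal processes $A_i,S_i$, and $\varsigma^2$ its interarrival variance. Fix
an integer $J$, and partition $(0,\infty)$ into consecutive half-open blocks $B_m$, each made of $J$ interarrival
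intervals. Call $B_m$ long if its length $|B_m|$ exceeds $2J$. Define a measure $\varphi$ as follows. On a long
block it is $dA+dt$. On any other block it is an atom of mass $\big||B_m|-J\big|$ at the right endpoint. In both cases
$\varphi(B_m)\le3\big||B_m|-J\big|$.

An interval $(u,t]$ consists of whole blocks and at most two partial ones. Over a whole block, or a part of a long
block, the increment of $A(t)-t$ is at most the $\varphi$-mass in absolute value. Over a part of any other block it
is at most $2J$. Hence
\begin{equation}\label{phi}
|A[u,t]-(t-u)|\le4J+\varphi((u,t]).
\end{equation}

The r.v.s $\big||B_m|-J\big|$ are i.i.d., with finite variance and mean at most $\varsigma\sqrt J$. By Donsker's
theorem, all sums of $O(\sn)$ consecutive ones among the first $O(n)$ are within $e^n\sn$ of their means. Fix $C'$.
By the FCLT, w.h.p.\ every interval of length $C'\sn$ in $[0,C'n]$ meets at most $2C'\sn/J$ blocks, all with indices
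at most $2C'n$. Its $\varphi$-mass is therefore at most $(6C'\varsigma J^{-1/2}+e^n)\sn$.

The clocks $\la^n_it$ and $\mu_i\int_0^t\Psi_idu$ map $I$ into such intervals, for a constant $C'$ that does not
depend on $J$. They map disjoint subintervals to disjoint subintervals. By regularity, their rates differ from $n\la_i$
by $O(n^{3/4})$. So if $H\ge8NJ$, \eqref{phi} gives $v(I)\le(C''J^{-1/2}+e^n)\sn$, where $C''$ does not depend on $J$.
It remains to take $J$ large.
\end{proof}

We use twice the discrete rising sun inequality. If $a_0\le a_1\le\cdots\le a_M$ and $r>0$, then
\begin{equation}\label{sun}
\#\{m:a_m-a_l>r(m-l)\text{ for some }l<m\}\le(a_M-a_0)/r.
\end{equation}
To see this, consider the nonnegative sequence $\max_{l\le m}(a_m-a_l-r(m-l))$, which starts at zero. Its $m$th increment
equals $a_m-a_{m-1}-r$ when $m$ is counted in \eqref{sun}, and is at most $a_m-a_{m-1}$ otherwise. Now sum over $m$.

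An arrival at time $t\in I$ is called {\it calm} if
\[
v[u,t]\le H+\tfrac12\la_*n(t-u)\qquad\text{for all }u\in[s,t].
\]
Put $\nu=4\La/\la_*$. The following lemma is deterministic.

\begin{lem}\label{calm}
Let $H\ge2\La+1$.

i. At most $\nu\,v(I)$ of the arrivals in $I$ are not calm.

ii. Suppose that $V_l(s)\le\frac12\la_*\sn$ for all $l$, and that a calm arrival occurs at $t\ge s+2n^{-1/2}$. Then
there are at most $3H$ arrivals in $(t-\frac1n,t]$, and throughout $[t-\frac1n,t]$ any two queue lengths differ by at
most $3H$.
\end{lem}

\begin{proof}
i. List the arrival times in $I\setminus\{s\}$, with multiplicity, as $t_1\le t_2\le\cdots$, and let $t_0=s$. By
\eqref{sun}, all but $\nu\,v(I)$ indices $m$ satisfy $v[t_l,t_m]\le(m-l)/\nu$ for all $l<m$. For such $m$ and
$u\in[s,t_m)$, take the last $l$ with $t_l\le u$. Then by \eqref{v},
\[
\nu\,v[u,t_m]\le m-l\le1\cdot E[u,t_m]\le n\La(t_m-u)+H+v[u,t_m].
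\]
Since $\nu-1\ge\nu/2\ge1$, this arrival is calm.

ii. By \eqref{v}, the number of arrivals is at most $\La+2H+\la_*/2\le3H$. Let $t'\in[t-\frac1n,t]$ and
$u\in[s,t']$. By \eqref{drift} and \eqref{v},
\[
\Theta_l[u,t']\le H+v[u,t]-\la_*n(t'-u)\le2H+\tfrac12\la_*-\tfrac12\la_*n(t'-u).
\]
Since $t'-s\ge n^{-1/2}$, \eqref{lind} gives $V_l(t')\le2H+\la_*/2\le3H-1$ for every $l$.
\end{proof}

Fix $b,\eta,C>0$ and $0<t_0<T<\bar T$. A {\it wall} with parameters $(b,t_0,T,\eta,C)$ consists of a class $i$ and
integer pairs $(j_m,q_m)$, $m=1,\ldots,M$, with $M\ge\eta\sn$, such that
\[
n\la_it_0\le j_1<\cdots<j_M\le n\la_iT,\qquad j_M-j_1\le C\sn,\qquad b\sn\ge q_1>\cdots>q_M\ge0.
\]
A local profile $\sig^n$ {\it contains} the wall if $\sig^n_{ij_m}(q_m)=0$ for all $m$. This is a deterministic
property of the profile.

Let $0<a<b$, and let $c$ be a customer who leaves at time $t$ in the reference scenario. We say that $c$ {\it faces a
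descent from $b$ to $a$} if, in scenario $\{c\}$, $\hat Z(t)\ge Nb$ and $\hat Z(u)\le Na$ for some
$u\in[t,t+C_0n^{-1/2}]$.

\begin{prop}\label{descent}
Let $\{\sig^n\}$ be an equilibrium in local strategies. Let $0<a<b$ and $0<t_0<T<T'<\bar T$. There are $\eta,C>0$ such
that, w.h.p., if some customer who leaves during $[t_0,T]$ faces a descent from $b$ to $a$, then $\sig^n$ contains a
wall with parameters $(b,t_0/2,T',\eta,C)$.
\end{prop}

\begin{proof}
Let $c$ be such a customer and $t$ his arrival time. We work in scenario $\{c\}$ and in the window
$I=[t-2n^{-1/2},t+C_0n^{-1/2}]$. Regularity holds by Lemma \ref{reg}. Define $\del$ by $8(1+\nu)\del=N(b-a)$, and take
$H$ from Lemma \ref{var}. Then w.h.p., simultaneously for all such $c$, $v(I)\le\del\sn$ and, by Lemma \ref{ssc}, the
condition on $V_l$ in Lemma \ref{calm}(ii) holds.

Put $K=9NH$, and consider those levels $z_m=\lfloor Nb\sn\rfloor-(m+1)K$, $m\ge0$, that are at least $Na\sn$. Since $Z$
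decreases by unit steps, it visits each of them after $t$ and within $I$. Let $\tau_m$ be the first visit to $z_m$ after
$t$. For $m\ge1$, let $u_m$ be the last time before $\tau_m$ at which $Z$ jumps down from $z_{m-1}$. The intervals
$(u_m,\tau_m]$ are disjoint and ordered, and there are at least $N(b-a)\sn/K-3$ of them. On $[u_m,\tau_m]$, the process
$Z$ stays in $[z_m,z_{m-1}]$ and decreases by $K-1$. By \eqref{bal} and \eqref{v},
\[
1\cdot R[u_m,\tau_m]+v[u_m,\tau_m]\ge K-1-H\ge K/2.
\]
By Lemma \ref{calm}(i), at most $2(1+\nu)\del\sn/K$ of these intervals contain no calm arrival that leaves. For large $n$,
at least $N(b-a)\sn/(2K)$ of them do contain one. Select one such customer from each.

By Lemma \ref{calm}(ii), the customer selected from the $m$th interval finds his queue at a length in
$[z_m/N-3H,\ z_{m-1}/N+3H]$. These ranges lie below $b\sn$, and two of them are disjoint if their indices differ by 2 or
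more. Keep only the customers with the most frequent combination of class and parity of $m$. At least $(b-a)\sn/(4K)$
remain. Their serial numbers increase, and the queue lengths they find strictly decrease. They all arrive after $c$, so
they leave because $\sig^n$ tells them to. Finally, they all arrive in $I$, so by the FCLT their serial numbers satisfy
the required bounds with $C=\La C_0+1$.
\end{proof}

The next result does not assume that the profile is an equilibrium.

\begin{prop}\label{hit}
Fix $(b,t_0,T,\eta,C)$, $b'>b$ and $T'\in(T,\bar T)$. There is $p>0$ such that the following holds for all large $n$. If
a local profile contains a wall with these parameters, then with probability at least $p$, in its reference scenario,
some customer leaves during $[0,T']$ at a time when $\hat Z\le Nb'$.
\end{prop}

\begin{proof}
Consider the {\it free} system, in which everyone joins. Let $t_m$ be the arrival time of customer $(i,j_m)$. Let $G$ be
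the event that in the free system, for some $m$,
\[
t_m\le T',\qquad Q_i(t_m-)=q_m,\qquad\|\hat Z\|_{t_m}\le Nb'.
\]
The reference scenario agrees with the free system until the first customer leaves, and on $G$ this happens no later than
$t_m$. So it suffices to bound $\PP(G)$ from below. In the rest of the proof all processes refer to the free system. All
constants, and all bounds for large $n$, are uniform over walls.

{\it Step 1: change of measure.}
Let $\mathcal{G}_t$ be generated by the initial condition, the entire process $E$, and the restriction of $D$ to $[0,t]$.
Under $\PP$, $D_l$ has $\mathcal{G}_t$-intensity $\mu_l\Psi_l(t-)$. Let $\tilde\PP$ be the law under which the initial
condition and $E$ are as before, and the $D_l$ are independent Poisson processes of rates $n\la_l$, independent of them. The
processes $X$, $Q$ and $\Psi=X-Q$ are still determined by \eqref{bal} and the policy, if $\Psi_l$ is allowed to be negative.
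Under $\tilde\PP$, $\|\hat X\|_{\bar T}$ is tight by the FCLT, and hence so is $\|\hat\Psi\|_{\bar T}$.

Write $\xi_l(t)=\Psi_l(t-)/(n\rho_l)-1$. On the event that all the $\Psi_l$ stay positive, the likelihood formula for point
processes \cite[Chapter VI]{bre} gives, on $\mathcal{G}_{\bar T}$,
\[
\log\frac{d\PP}{d\tilde\PP}=\sum_l\int_0^{\bar T}\log(1+\xi_l)\,(dD_l-n\la_ldt)
+\sum_l\int_0^{\bar T}\big(\log(1+\xi_l)-\xi_l\big)n\la_ldt.
\]
Stop the integrals when $\|\hat\Psi\|$ exceeds a constant, so that $\xi_l=O(n^{-1/2})$. Then the first sum has bounded second
moment under $\tilde\PP$, and the second is bounded. Hence the log-likelihoods are tight under $\tilde\PP$. For every $K$,
\[
\PP(G)\ge e^{-K}\Big(\tilde\PP(G)-\tilde\PP\Big(\log\frac{d\PP}{d\tilde\PP}<-K\Big)\Big).
\]
It is therefore enough to bound $\tilde\PP(G)$ away from zero. From now on we work under $\tilde\PP$. Lemmas \ref{ssc} and
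\ref{var} remain valid, with the same proofs and without the assumption of regularity.

{\it Step 2: a set of favorable values.}
Let $Y=1\cdot X-n$, so that $Z=Y^+$ and $Y[u,t]=1\cdot E[u,t]-1\cdot D[u,t]$. Put $\gamma=N(b'-b)/5$. For $K$ large, the event
\[
\Omega_1=\{-K\sn\le Y(0)\le\gamma\sn,\ \|\hat E_l\|_{\bar T}\le\gamma/N\text{ for all }l\}
\]
has probability bounded away from zero, by independence and the FCLT. There are constants $C_1,C_2$ such that, with the
deterministic time $s=j_1/\la^n_i-C_1n^{-1/2}$, all the $t_m$ lie in $[s+2n^{-1/2},s+C_2n^{-1/2}]$ on $\Omega_1$. Let
$I=[s,s+C_2n^{-1/2}]$. For large $n$, $I\subset[t_0/2,T']$.

Choose $\del\le\gamma/2$ with $(1+\nu)\del\le\eta/4$, and take $H$ from Lemma \ref{var} for $C_2$ and $\del$. Choose
$\alpha\in(0,1]$ with $\PP(\IA_l(1)\le2\la_l\alpha)\le1/4$ for all $l$, and put $t'_m=t_m-\alpha/n$. Call $m$ {\it usable} if
\begin{itemize}
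\item[U1.] there is no class-$i$ arrival in $(t'_m,t_m)$;
\item[U2.] the arrival at $t_m$ is calm;
\item[U3.] $v[t'_l,t'_m]\le m-l$ for all $l<m$.
\end{itemize}
The indices $j_m$ are deterministic. By the law of large numbers, w.h.p.\ U1 holds for at least half of the values of $m$. Let
$\Omega_2$ be the part of $\Omega_1$ on which this is so and $v(I)\le\del\sn$. Its probability is bounded away from zero. By
Lemma \ref{calm}(i) and \eqref{sun}, on $\Omega_2$ at least $\eta\sn/4$ indices are usable.

For usable $m$, define the integer
\[
y_m=N(q_m+3H)-Y[s,t'_m].
\]
If $l$ and $m$ are usable and $m-l>H$, then by \eqref{v} and U3,
\[
y_l-y_m=N(q_l-q_m)+Y[t'_l,t'_m]\ge N(m-l)-H-(m-l)>0.
\]
Thus on $\Omega_2$ the set $\mathcal{Y}=\{y_m:m\text{ usable}\}$ has at least $\eta\sn/(4H+4)$ elements. Also, for large $n$,
$|Y[s,t]|\le H+\del\sn\le\gamma\sn$ for $t\in I$, and so $\mathcal{Y}\subset[-\gamma\sn,(Nb+2\gamma)\sn]$.

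{\it Step 3: approaching the wall.}
Condition on the initial state, on $E$, and on the increments of $D$ after time $s$. These data determine $\Omega_2$ and
$\mathcal{Y}$, and are independent of the restriction of $D$ to $[0,s]$. On $\Omega_2$, let $y\in\mathcal{Y}$. The event
$\{Y(s)=y\}$ has the form $\{1\cdot D(s)=d\}$, where $d=n\La s+O(\sn)$. By Stirling's formula, its conditional probability is at
least a constant times $n^{-1/2}$. Given this event, the $d$ departure times in $[0,s]$ form an i.i.d.\ uniform sample. The
uniform empirical process converges to the Brownian bridge \cite{Bill}, so with conditional probability bounded away from zero,
\[
\sup_{u\le s}|1\cdot D(u)-ud/s|\le\gamma\sn.
\]
In this case, since $\|1\cdot\hat E\|_{\bar T}\le\gamma$, the process $Y$ stays within $3\gamma\sn$ of its linear interpolation on
$[0,s]$. Therefore $Y\le(Nb+5\gamma)\sn=Nb'\sn$ on $[0,s]\cup I$.

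Now sum over $y\in\mathcal{Y}$ and remove the conditioning. With probability bounded away from zero, $\hat Z\le Nb'$ on
$[0,s]\cup I$ and $Z(t'_m)=N(q_m+3H)$ for some usable $m$. By Lemma \ref{ssc}, the condition on $V_l(s)$ in Lemma \ref{calm}(ii)
holds w.h.p. We conclude that, with probability bounded away from zero, some $m$ satisfies
\begin{equation}\label{near}
\begin{split}
&\text{U1},\qquad t_m\in I,\qquad1\cdot E[t'_m,t_m]\le3H,\qquad\|\hat Z\|_{t'_m}\le Nb',\\
&q_m\le Q_l(t'_m)\le q_m+6H\quad\text{for all }l.
\end{split}
\end{equation}

{\it Step 4: hitting the wall.}
Let $m$ be the first index that satisfies \eqref{near}. Since $E$ is $\mathcal{G}_0$-measurable, $t'_m$ is a stopping time (set
to $\infty$ if there is no such index). As long as $Q_i>q_m$, every departure decreases $\sum_l(Q_l-q_m)^+$ by one. This sum is at
most $6NH$ at time $t'_m$, and arrivals add at most $3H$ to it by time $t_m$. So if there are at least $(6N+3)H$ departures in
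$(t'_m,t_m)$, then $Q_i$ equals $q_m$ at some time in $[t'_m,t_m)$. The number of these departures is conditionally Poisson with
mean $\La\alpha$, so this has conditional probability at least a positive constant.

After the first such time, there is no departure for $\alpha/n$ units of time with conditional probability $e^{-\La\alpha}$. In
this case $Q_i(t_m-)=q_m$, by U1. Moreover, on $[t'_m,t_m]$ we have $Z\le N(q_m+6H)+3H\le Nb'\sn$ for large $n$. Thus $G$ occurs,
and $\tilde\PP(G)$ is bounded away from zero.
\end{proof}

\section{\textbf{Proof of the Main Result}}\label{sec6}

It remains to prove Theorem \ref{th1} under SLQ. Let $\{\sig^n\}$ be an equilibrium in local strategies. For
$\ell\in[0,\theta_*]$, consider the statement
\begin{itemize}
\item[$\calA(\ell)$:] for every $T<\bar T$ and $\del>0$, w.h.p., customers leave during $[0,T]$ only when $\hat Z\ge N\ell-\del$.
\end{itemize}
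This concerns only the reference scenario. The two propositions of Section \ref{sec5} turn it into information on the other
scenarios.

\begin{lem}\label{ladder}
Assume $\calA(\ell)$. Then for every $T<\bar T$ and $\del>0$, w.h.p., each class $i$ leaves during $[0,T]$ only when
$\hat Z\ge\theta_i+(N-1)\ell-\del$.
\end{lem}

\begin{proof}
Fix $t_0\in(0,T)$ and $T'\in(T,\bar T)$. Let $0<a<b<\ell$, and let $\eta,C$ be as in Proposition \ref{descent}. Suppose that, for
infinitely many $n$, $\sig^n$ contained a wall with parameters $(b,t_0/2,T',\eta,C)$. Then Proposition \ref{hit}, with
$b'\in(b,\ell)$ and a time in $(T',\bar T)$, would contradict $\calA(\ell)$. So there is no such wall for large $n$. By Proposition
\ref{descent}, w.h.p.\ no customer who leaves during $[t_0,T]$ faces a descent from $b$ to $a$.

Fix $\eps>0$, and apply this to the finitely many pairs $(a,b)=(m\eps,(m+1)\eps)$ with $m\ge1$ and $(m+1)\eps<\ell$. Then w.h.p.\ the
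following holds for every customer $c$ who leaves at a time $t\in[t_0,T]$. In scenario $\{c\}$, with $x=\hat Z(t)/N$,
\[
\hat Z\ge N\big(\min(x,\ell)-2\eps\big)\qquad\text{on }[t,t+C_0n^{-1/2}].
\]
Let $i$ be the class of $c$. Use \eqref{key} with $\min(x,\ell)-2\eps$ in place of $\ell$, together with \eqref{eq}. This gives, w.h.p.,
\[
x+(N-1)(x-\ell)^+\ge\theta_i-2N\eps.
\]
By \eqref{inv}, $Nx\ge\theta_i+(N-1)\ell-2N^2\eps$. Since $\eps$ is arbitrary, the assertion holds on $[t_0,T]$.

It remains to deal with $[0,t_0]$. By Proposition \ref{nec}, w.h.p.\ nobody leaves while $\hat Z<\theta_*/2$. By \eqref{f},
$\hat Z\le(1\cdot f)^+$. Since $1\cdot X_0\le0$ and $\|\hat\Psi\|_{\bar T}$ is tight, the FCLT gives
\[
\lim_{t_0\downarrow0}\limsup_{n\to\infty}\PP\big(\|\hat Z\|_{t_0}\ge\theta_*/2\big)=0.
\]
The result follows on letting $t_0\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1} under SLQ]
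The statement $\calA(0)$ is trivial. By Lemma \ref{ladder}, $\calA(\ell)$ implies $\calA(N^{-1}\theta_*+\kappa\ell)$. Hence
$\calA((1-\kappa^m)\theta_*)$ holds for every $m$, and therefore so does $\calA(\theta_*)$.

Apply Lemma \ref{ladder} once more, with $\ell=\theta_*$. For every $\del>0$, w.h.p., class $i$ leaves during $[0,T]$ only when
\[
\hat Z\ge N\theta_*+(\theta_i-\theta_*)-\del.
\]
On the other hand, $\hat Z\le N\theta_*+e^n$ by Theorem \ref{th2}(i). Thus w.h.p.\ only classes with $\theta_i=\theta_*$ leave during
$[0,T]$, and they do so only when $\hat Z\ge N\theta_*-e^n$. By Lemma \ref{ssc}, these customers find $\hat Q_i\ge\theta_i-e^n$.
Together with the bound $\hat Q_i\le\theta_i+e^n$ of Proposition \ref{nec}, this proves the first assertion of the theorem. If a single
class $i$ attains $\theta_*$, Lemma \ref{limit} shows that $(i,N\theta_*)$ is implemented.
\end{proof}

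\end{document}
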